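\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dint}{{\rm d}}
\newcommand{\tv}{{\rm tv}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\title{Critical Noise Growth for\\ Unrestricted Monte Carlo within Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how fast the Monte Carlo error may grow in the tails before the Monte Carlo within Metropolis (MCwM) algorithm fails. Let the target on $\R^d$ decay like $\exp(-|x|^p)$, $p>1$, and let the second and inverse second moments of the normalized estimator grow like $\exp(|x|^q)$. The critical exponent is $q=p-1$ for Gaussian and other light-tailed random walk proposals, $q=p-\frac12$ for Cauchy proposals, and $q=p$ for Student-$t$ proposals with less than one degree of freedom. Below it, MCwM with $N$ samples is positive recurrent for every estimator, its bias is $O(1/N)$, and its $n$-step distributions are within $O(1/\sqrt N)$ of the exact ones uniformly in $n$. No restriction of the state space is needed. Above it, there is an estimator for which the chain escapes to infinity for every $N$. We also prove the transition at $q=2$ that was observed numerically for log-normal errors.
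\end{abstract}

\section{Introduction}

The \emph{Metropolis--Hastings} (MH) algorithm needs exact ratios of the target density. In latent variable models one only has unbiased estimates of the density. For doubly-intractable distributions one only has unbiased estimates of a normalizing function in its denominator. The \emph{Monte Carlo within Metropolis} (MCwM) algorithm \cite{OB00,Be03,AR09} computes new estimates from $N$ samples in each step and treats them as exact. The resulting chain is biased, and it need not be recurrent.

Its theory is well developed when the relative error of the estimates is small uniformly in the state \cite{AR09,AFEB16,MLR16}. However, estimates typically deteriorate in the tails. Medina-Aguayo, Rudolf and Schweizer \cite{MRS20} obtained bounds for growing errors by confining the chain to a set whose size is tuned to $N$. For the unrestricted algorithm they reported, in a Gaussian example with log-normal errors, numerical evidence for a simple rule: MCwM works as long as the error grows more slowly than the target decays. Their work leaves two questions:
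\begin{itemize}
\item How fast may the error grow before unrestricted MCwM fails?
\item Can the failure be prevented without restricting the state space?
\end{itemize}

\noindent\textbf{Critical growth.}
Let the target be proportional to $e^{-U}$, where $U$ grows like $|x|^p$. Let the second and inverse second moments of the normalized estimator be at most $\exp(C|x|^q)$ for large $|x|$. The rule predicts that MCwM works if $q<p$. Theorem~\ref{thm:main} shows that the true threshold $q_*$ depends on the tails of the proposal:
\begin{center}
\begin{tabular}{l|c}
random walk increments & $q_*$\\ \hline
Gaussian, or Student-$t$ with $\alpha>1$ degrees of freedom & $p-1$\\
Cauchy ($\alpha=1$) & $p-1/2$\\
Student-$t$ with $\alpha<1$ degrees of freedom & $p$
\end{tabular}
\end{center}
For $q<q_*$ the unrestricted chain is stable for all estimators, and we bound its error uniformly in time. For $q>q_*$ a single estimator makes it transient for all $N$. This holds in every dimension and in both intractability settings.

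So the rule is false for the usual proposals, which answers the first question. It becomes a theorem once any fixed fraction of the steps is drawn from a Student-$t$ distribution with $\alpha<1$, which answers the second. This modification requires no knowledge of a Lyapunov function or of the constants in the error bound. Cauchy steps recover exactly half of the gap.

\noindent\textbf{Origin of the three exponents.}
The following heuristic guides the proofs. At distance $h$ from the origin, the noise can hide differences of $U$ up to $h^q$, which corresponds to radial steps up to length $w=h^{q-p+1}$. Longer steps are judged correctly. Within the range $w$, we construct noise that accepts almost all outward steps and rejects almost all inward ones. If $\mu(t)$ is the mean of the outward steps truncated at $t$, the worst radial drift is therefore about
\[
\mu(w)-\bigl(\mu(h)-\mu(w)\bigr).
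\]
Its sign changes at $w\approx1$ if $\mu$ is bounded, at $w\approx\sqrt h$ if $\mu(t)\approx\log t$, and at $w\approx h$ if $\mu(t)\approx t^{1-\alpha}$.

\noindent\textbf{Log-normal errors.}
The experiment in \cite{MRS20} with $p=2$, $q=1.8$ and Gaussian steps lies above the critical exponent. It succeeds because log-normal errors are unusually regular. In Section~\ref{sec:examples} we prove that this example is stable for $q<2$ and transient for $q>2$.

\section{Preliminaries}\label{sec:prelim}

For a signed measure $\nu$ on $\R^d$ and $V\ge1$ let $\norm{\nu}_V=\sup_{|f|\le V}|\nu(f)|$. The choice $V=1$ gives $\norm{\nu}_\tv$. We write $t_\pm=\max\{\pm t,0\}$. Positive constants $c,C$ may change from line to line.

\begin{ass}\label{ass:target}
The target $\pi$ has a density proportional to $e^{-U}$ with $U\in C^2(\R^d)$. For some $p>1$ and all large $|x|$,
\[
\langle x,\nabla U(x)\rangle\ge c|x|^p,\qquad \norm{\nabla^2U(x)}\le C|x|^{p-2}.
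\]
\end{ass}

Adding a constant, we take $U\ge1$. Neither convexity nor symmetry is required. For instance, $p=2$ covers every posterior with a Gaussian prior and a log-likelihood with bounded first and second derivatives.

\begin{ass}\label{ass:proposal}
The proposal at $x$ is $x+\xi$, where $\xi$ has a continuous, positive, rotation invariant density $\varphi$. As $|y|\to\infty$, either $\varphi(y)=O(|y|^{-d-\alpha})$ for some $\alpha>1$, or $\varphi(y)\sim c_0|y|^{-d-\alpha}$ for some $\alpha\in(0,1]$ and $c_0>0$.
\end{ass}

Both assumptions are in force throughout. The MH kernel $M$ has acceptance probability $a(x,z)=\min\{1,e^{U(x)-U(z)}\}$.

Let $W_1(x)>0$ be a one-sample estimate divided by the quantity it estimates, so that $\E W_1(x)=1$. Its law depends measurably on $x$, and every such family of \emph{weights} is allowed. Let $W_N(x)$ be the average of $N$ independent copies. The MCwM kernel $M_N$ has the same proposal as $M$ and acceptance probability
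\begin{equation}\label{eq:aN}
a_N(x,z)=\E\min\Bigl\{1,\;e^{U(x)-U(z)}\Bigl(\frac{W_N(z)}{W_N(x)}\Bigr)^{\pm1}\Bigr\},
\end{equation}
with $W_N(x)$ and $W_N(z)$ independent. The upper sign refers to the \emph{latent variable} setting and the lower sign to the \emph{doubly-intractable} setting. As in \cite{MRS20}, we fix $k\in\mathbb N$ and use
\[
s(x)=\bigl(\E|W_1(x)-1|^2\bigr)^{1/2},\qquad i(x)=\bigl(\E W_k(x)^{-2}\bigr)^{1/2}.
\]
We call $\Lambda(x)=\log(1+s(x)+i(x))$ the \emph{noise level} and always assume that it is locally bounded. The next lemma is proved in Appendix~\ref{app:prelim}. Part (ii) is taken from \cite[Section~4]{MRS20}.

\begin{lem}\label{lem:acc}
Let $N\ge k$ and $\bar\Lambda=\max\{\Lambda(x),\Lambda(z)\}$. Then, at $(x,z)$:
\begin{enumerate}
\item[(i)] $a/(1+e^{\bar\Lambda})\le a_N\le e^{U(x)-U(z)+\bar\Lambda}$ and $1-a_N\le e^{U(z)-U(x)+\bar\Lambda}$.
\item[(ii)] $|a_N-a|\le 2a\,e^{2\bar\Lambda}/\sqrt N$.
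\item[(iii)] $0\le a_N-\bar a_N\le18a\,e^{3\bar\Lambda}/N$ for a function $\bar a_N\ge0$ such that $e^{-U(x)}\bar a_N(x,z)$ is symmetric in $x$ and $z$.
\end{enumerate}
\end{lem}

By (i), $M_N$ is irreducible and aperiodic, and compact sets are small.

We measure the distance from the center by $H=U^{1/p}$. Integrating the bounds of Assumption~\ref{ass:target} along rays shows that $H$ is Lipschitz and that, for large $|x|$, we have $H\asymp|x|$, $|\nabla H|\asymp1$ and $\norm{\nabla^2H}\le C/|x|$. For a current state $x$ and a proposal $z=x+\xi$ we abbreviate
\begin{gather*}
h=H(x),\qquad \Delta=H(z)-H(x),\qquad \bar h=\max\{H(x),H(z)\},\\
\ell=|\nabla H(x)|,\qquad \zeta=\langle\xi,\nabla H(x)\rangle/\ell .
\end{gather*}
The law of $(\zeta,|\xi|)$ does not depend on $x$, and it is invariant under $\zeta\mapsto-\zeta$. For large $|x|$ and all $\xi$,
\begin{equation}\label{eq:geom}
|\Delta|\le C|\xi|,\qquad |\Delta-\ell\zeta|\le C|\xi|^2/h,\qquad |U(z)-U(x)|\ge\bar h^{p-1}|\Delta|.
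\end{equation}
The second bound is Taylor's formula if $|\xi|\le|x|/2$, and follows from the first otherwise. The third is $u^p-v^p\ge u^{p-1}(u-v)$ for $u\ge v\ge0$. Finally put
\[
\mu(t)=\E[\zeta_+;\,|\xi|\le t]=c_d\,\E[|\xi|;\,|\xi|\le t],
\]
where $c_d>0$ depends only on $d$. Then $\mu$ has a finite positive limit if $\alpha>1$, and $\mu(t)\sim c_1\log t$ for some $c_1>0$ if $\alpha=1$.

\section{Critical growth of the Monte Carlo error}\label{sec:main}

\begin{thm}\label{thm:main}
Let $V=e^{U/2}$ and
\[
q_*=\begin{cases}p-1,&\alpha>1,\\ p-\frac12,&\alpha=1,\\ p,&\alpha<1.\end{cases}
\]
The following holds in both the latent variable and the doubly-intractable setting.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda(x)=O(|x|^q)$ for some $q<q_*$. If $\alpha\ne1$, it suffices that $\Lambda(x)=o(|x|^{q_*})$. Then $M_N$ is positive Harris recurrent for every $N\ge k$. There is a constant $C$ such that, for all $N\ge k$ and all initial distributions $m_0$, the stationary distribution $\pi_N$ of $M_N$ satisfies
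\begin{equation}\label{eq:bounds}
\norm{\pi_N-\pi}_\tv\le\frac CN,\qquad
\sup_{n\ge0}\norm{m_0M_N^n-m_0M^n}_\tv\le\frac{C\,m_0(V)}{\sqrt N}.
\end{equation}
\item[(b)] Let $q>q_*$. There are weights with
\begin{equation}\label{eq:envelope}
e^{-C(1+|x|^q)}\le W_1(x)\le2+|x|,
\end{equation}
and hence $\Lambda(x)=O(|x|^q)$, such that for every $N\ge1$ and every starting point the MCwM chain satisfies $|X_n|\to\infty$ almost surely.
\end{enumerate}
\end{thm}

\begin{rem}
For $\alpha<1$ the hypothesis of (a) is $\Lambda=o(U)$, which is the rule of \cite{MRS20} with the inverse moment included. That moment cannot be left out, since the weights in (b) have mean squared error at most $2+|x|$. The theorem does not decide the case $\Lambda(x)\asymp|x|^{q_*}$, and its constants are not explicit in the dimension.
\end{rem}

\subsection{Stability below the critical exponent}\label{sec:stable}

In this subsection constants do not depend on $N$. Set $\kappa=0$ if $\alpha>1$ and $\kappa=1$ if $\alpha<1$. If $\alpha=1$, let $\kappa$ be some number in $(0,1/2)$. The following condition says that steps of radial length at least of order $h^\kappa$ are judged correctly: for every $\varepsilon>0$,
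\begin{equation}\label{eq:S}
\lim_{|x|\to\infty}\;\sup_{N\ge k}\;\sup_{z:\,|\Delta|\ge\varepsilon h^\kappa}\;
|\Delta|\,\bigl|a_N(x,z)-\one_{\{\Delta<0\}}\bigr|=0 .
\end{equation}
Nothing is required of shorter steps.

\begin{lem}\label{lem:drift}
If \eqref{eq:S} holds, then for all large $|x|$ and all $N\ge k$,
\[
\E\bigl[a_N(x,x+\xi)\max\{\Delta,-h/2\}\bigr]\le-c .
\]
\end{lem}

\begin{proof}
Let $w=\varepsilon h^\kappa$ with $\varepsilon\le1/2$. On $\{|\Delta|<w\}$ the integrand is at most $\Delta_+$. On the complement we use \eqref{eq:S} and
\[
\min\{\Delta_-,h/2\}\one_{\{\Delta_-\ge w\}}\ge\min\{\Delta_-,h/2\}-\min\{\Delta_-,w\}.
\]
Hence the expectation is at most
\begin{equation}\label{eq:worst}
\E\min\{|\Delta|,w\}-\E\min\{\Delta_-,h/2\}+o(1).
\end{equation}

\emph{Case $\alpha>1$.} The first term is at most $\varepsilon$. By \eqref{eq:geom}, the second expectation is at least $\E\min\{\ell\zeta_-,1\}-o(1)\ge c$. Take $\varepsilon$ small.

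\emph{Case $\alpha=1$.} Here $\Prob(\zeta>u)\sim c_2/u$ for some $c_2>0$, so that
\[
\E\min\{\ell\zeta_\pm,t\}=(c_2\ell+o(1))\log t\qquad(t\to\infty).
\]
For $t\le h$, replacing $\ell\zeta$ by $\Delta$ changes this by at most $\E\min\{h,C|\xi|^2/h\}=O(1)$. Thus \eqref{eq:worst} equals $c_2\ell\,(2\kappa-1+o(1))\log h$, which tends to $-\infty$.

\emph{Case $\alpha<1$.} The first term is at most $\E\min\{C|\xi|,\varepsilon h\}\le C(\varepsilon h)^{1-\alpha}$. Fix a small $b>0$, independent of $\varepsilon$. The event $\{bh\le|\xi|\le2bh,\ \zeta\le-|\xi|/2\}$ has probability at least $ch^{-\alpha}$, and on it $\Delta\le-\ell|\xi|/4$ by \eqref{eq:geom}. So the second expectation is at least $ch^{1-\alpha}$. Take $\varepsilon$ small.
\end{proof}

This drift is too weak to control the exponentially growing error directly. In Appendix~\ref{app:stable} we combine it with the geometric drift of $V$, which $M_N$ inherits from $M$ on a set of the form $\{U\le K\log N\}$. The result is as follows.

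\begin{prop}\label{prop:stable}
If \eqref{eq:S} holds and $\Lambda(x)=o(|x|^p)$, then the conclusions of Theorem~\ref{thm:main}(a) hold.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By hypothesis $\Lambda(x)=o(|x|^{p-1+\kappa})$, where for $\alpha=1$ we choose $\kappa$ close enough to $1/2$. In particular $\Lambda(x)=o(|x|^p)$.

Let $|\Delta|\ge\varepsilon h^\kappa$ with $\varepsilon\le1$. Distinguishing $\bar h\le2h$ and $\bar h>2h$ gives $|\Delta|\ge\varepsilon\bar h^\kappa/2$. By Lemma~\ref{lem:acc}(i) and \eqref{eq:geom}, for large $h$,
\[
\bigl|a_N(x,z)-\one_{\{\Delta<0\}}\bigr|\le\exp\bigl(\bar\Lambda-\bar h^{p-1}|\Delta|\bigr)\le\exp\bigl(-\varepsilon\bar h^{p-1+\kappa}/4\bigr).
\]
Since $|\Delta|\le\bar h$, condition \eqref{eq:S} follows, and Proposition~\ref{prop:stable} applies.
\end{proof}

\subsection{Transience above the critical exponent}\label{sec:transient}

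We construct weights that act as a ratchet. The ingredients are:
\begin{itemize}
\item a continuous function $\rho$ on $\R^d$ tending to infinity, such that for large $|x|$ we have $\rho^p\ge U$ in the latent variable setting and $\rho^p\le U$ in the doubly-intractable setting;
\item increasing numbers $t_j\to\infty$ and a nondecreasing function $\tau$ with $\tau(t_j)=j$.
\end{itemize}
Put $W_1\equiv1$ on a large ball. For $x$ outside this ball, round $\tau(\rho(x))$ randomly to $J=\lfloor\tau(\rho(x))+\Theta\rfloor$, with $\Theta$ uniform on $[0,1)$. With the signs of \eqref{eq:aN}, define $W^\circ(x)$ by
\begin{equation}\label{eq:ratchet}
\pm\log W^\circ(x)=U(x)+\rho(x)^p-2t_{J\pm1}^p .
\end{equation}
Since $t_{J-1}\le\rho(x)\le t_{J+1}$, we have $W^\circ(x)\le1$. Let $\delta(x)=1/(2+|x|)$. With probability $1-\delta(x)$ put $W_1(x)=W^\circ(x)$. Otherwise give $W_1(x)$ the \emph{exceptional} value
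\[
\frac{1-(1-\delta(x))\,\E W^\circ(x)}{\delta(x)}\in[1,2+|x|].
\]
Then $\E W_1(x)=1$. The construction does not involve $N$.

In place of $-U$, the algorithm typically sees the log-density $\rho^p-2t^p_{J\pm1}$. This is a sawtooth that rises outwards and drops whenever $J$ increases. Without the random rounding, the drops would stop the chain. The next lemma shows that with it they do not.

\begin{lem}\label{lem:ratchet}
Fix $N$. There is a function $\beta$ with values in $[3/4,1]$, equal to $1$ wherever $\tau(\rho(x))$ is an integer, with the following property. For $x,z$ outside the ball let $D=\rho(z)^p-\rho(x)^p$ and
\[
E(x,z)=N\Bigl(|\tau(\rho(z))-\tau(\rho(x))|+e^{-|D|}+\delta(x)+\delta(z)\Bigr).
\]
Then $a_N(x,z)\ge\beta(x)-E(x,z)$ if $D>0$, and $a_N(x,z)\le1-\beta(x)+E(x,z)$ if $D<0$.
\end{lem}

\begin{proof}
Let $J_x$ be the minimum of the $N$ indices drawn at $x$ in the latent variable setting, and their maximum in the doubly-intractable setting. Except with probability $N(\delta(x)+\delta(z))$, no exceptional value occurs at $x$ or $z$. An average of $N$ positive numbers lies between $1/N$ times their maximum and their maximum. So the logarithm of the ratio in \eqref{eq:aN} is then within $\log N$ of
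\[
D-2\bigl(t^p_{J_z\pm1}-t^p_{J_x\pm1}\bigr).
\]
If $D>0$ and $J_z\le J_x$, the proposal is accepted with probability at least $1-Ne^{-|D|}$. If $D<0$ and $J_z\ge J_x$, it is accepted with probability at most $Ne^{-|D|}$.

Let $J_x'$ be an independent copy of $J_x$ and put $\beta(x)=\Prob(J_x'\le J_x)=\Prob(J_x'\ge J_x)$. As $J_x$ takes at most two values, $\beta(x)=1-u(1-u)\ge3/4$ for some $u\in[0,1]$. If $\tau(\rho(x))$ is an integer, then $J_x$ is constant and $\beta(x)=1$. Using the same uniform variables for $J_z$ and $J_x'$ makes them differ with probability at most $N|\tau(\rho(z))-\tau(\rho(x))|$. Both bounds follow.
\end{proof}

Fix $c_*\in(0,1]$ such that $|\xi|\le c_*h$ implies $|\Delta|\le h/2$.

\begin{lem}\label{lem:escape}
Fix $N\ge k$. Under either of the following conditions, $|X_n|\to\infty$ almost surely from every starting point.
\begin{enumerate}
\item[(i)] There is a continuous $f>0$, tending to zero at infinity, with $M_Nf\le f$ outside a ball.
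\item[(ii)] We have $\alpha\ge1$, and there is $F\in C^1[0,\infty)$ with $F(0)=0$ and $1\le F'\le2$ such that, for all large $|x|$,
\begin{equation}\label{eq:outward}
\E\bigl[a_N(x,x+\xi)\bigl(F(h+\Delta)-F(h)\bigr);\,|\xi|\le c_*h\bigr]\ge c\,\mu(h).
\end{equation}
\end{enumerate}
\end{lem}

Appendix~\ref{app:transient} contains the proofs of this lemma and of Theorem~\ref{thm:main}(b). The Cauchy case needs one further idea. The bound $\beta\ge3/4$ only yields half of the outward drift $\mu(w)$. We therefore confine the random rounding to a small fraction of each tooth, and compensate there by doubling the slope of $F$.

\subsection{Relationship to earlier results}

The stability results in \cite{AR09,MLR16} and the bounds in \cite{AFEB16} assume some form of uniform control of the error. So does the bound for unrestricted MCwM in \cite{MRS20}, which needs $s$ and $i$ to be bounded. General perturbation theorems assume a Lyapunov condition for the perturbed chain \cite{RS18} or closeness in an operator norm \cite{NR17}; see \cite{RSQ24} for a survey. Under the hypothesis $\Lambda=o(U)$, the restricted chain of \cite{MRS20} has error $O(\log N/\sqrt N)$. Theorem~\ref{thm:main} identifies when the restriction can be dropped. Its proof uses the perturbation argument with two weight functions from \cite[Section~3]{MRS20}.

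The closest predecessors of part (b) are the transient noisy chains of Medina-Aguayo, Lee and Roberts \cite{MLR16}. They live on the integers and have a geometric target, and one of them is transient for every $N$. Those examples show that state-dependent noise can create a drift, but they do not give a threshold or involve the tails of the proposal. The constant $3/4$ in Lemma~\ref{lem:ratchet} is the limiting winning probability for cycles of nontransitive dice \cite{Us64}, which suggested our construction. Heavy-tailed proposals are known to improve the convergence of exact MH chains for heavy-tailed targets \cite{JR07}. Here the target is light-tailed and the proposal decides whether the chain converges at all. Our drift criteria are of the classical kind described in \cite{MT09,MPW17}.

\section{Examples}\label{sec:examples}

\noindent\textbf{Log-normal example.}
Let $\pi$ be the standard normal distribution on $\R^d$. In the doubly-intractable setting take
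\[
W_1(x)=\exp\bigl(\sigma(x)S-\sigma(x)^2/2\bigr),\qquad S\sim\mathcal N(0,1),\qquad \sigma(x)^2=|x|^q .
\]
For $d=1$ and Gaussian steps, the simulations in \cite[Section~4.1]{MRS20} succeed at $q=1.8$ and fail at $q=2.2$.

\begin{thm}\label{thm:lognormal}
If $0<q<2$, the conclusions of Theorem~\ref{thm:main}(a) hold with $k=1$ for every proposal satisfying Assumption~\ref{ass:proposal}. If $q>2$ and $\alpha>1$, then $|X_n|\to\infty$ almost surely for every $N$ and every starting point.
\end{thm}

\begin{proof}
Here $U=1+|x|^2/2$, $s^2=e^{\sigma^2}-1$ and $i=e^{3\sigma^2/2}$, so $\Lambda(x)=O(|x|^q)$.

Let $q<2$. By Proposition~\ref{prop:stable} it suffices to prove \eqref{eq:S} for $\kappa=0$, which implies it for $\kappa>0$. Let $S_1,\dots,S_N$ be the underlying normal variables and write $\log W_N=b_N(\sigma)+\chi$ with $\E\chi=0$. As a function of $(S_1,\dots,S_N)$, $\log W_N$ is $\sigma$-Lipschitz. Gaussian concentration \cite[Theorem~5.6]{BLM13} gives $\Prob(|\chi|>t)\le2e^{-t^2/(2\sigma^2)}$. With $u_j=e^{\sigma S_j}/\sum_le^{\sigma S_l}$, Gaussian integration by parts gives
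\[
b_N'(\sigma)=\E\sum_ju_jS_j-\sigma=-\sigma\,\E\sum_ju_j^2\in[-\sigma,0].
\]
Put $D=|U(z)-U(x)|$ and $\bar r=\max\{|x|,|z|\}$. For large $|x|$,
\[
|b_N(\sigma(z))-b_N(\sigma(x))|\le\tfrac12\bigl||z|^q-|x|^q\bigr|\le\bar r^{\,q-2}D\le D/2 .
\]
If $|\chi|\le D/8$ at both states, the logarithm of the ratio in \eqref{eq:aN} has the sign of $-\Delta$ and modulus at least $D/4$. Hence, for all $N$,
\[
\bigl|a_N(x,z)-\one_{\{\Delta<0\}}\bigr|\le e^{-D/4}+4\exp\bigl(-D^2/(128\,\bar r^{\,q})\bigr).
\]
For $|\Delta|\ge\varepsilon$ we have $D\ge\varepsilon\bar h$, and $\bar r\le\sqrt2\,\bar h$. As $q<2$, condition \eqref{eq:S} follows.

Let $q>2$ and fix $N$. By rotation invariance let $x=|x|e$ for a fixed unit vector $e$. For fixed $y$ and $z=x+y$, the logarithm of the ratio in \eqref{eq:aN} is
\[
\tfrac12(|z|^q-|x|^q)-\tfrac12(|z|^2-|x|^2)+O_{\Prob}(|x|^{q/2})
=\tfrac q2|x|^{q-1}\bigl(\langle e,y\rangle+o_{\Prob}(1)\bigr).
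\]
So $a_N(x,x+\xi)\to\one_{\{\zeta>0\}}$ almost surely. By dominated convergence, the left side of \eqref{eq:outward} with $F(t)=t$ tends to $\E\zeta_+/\sqrt2>0$. Apply Lemma~\ref{lem:escape}(ii).
\end{proof}

\noindent\textbf{Gibbs random fields.}
Consider the likelihood $e^{\langle x,T(y)\rangle}/Z(x)$ on a finite configuration space, with nonconstant $T$ and a Gaussian prior on $x$. Estimate $Z(x)$ by importance sampling from a fixed distribution of full support. Then Assumption~\ref{ass:target} holds with $p=2$, and $|\log W_1(x)|\le C(1+|x|)$. The inverse moment $i$ is unbounded for every $k$. The growth exponent $q=1$ is critical for Gaussian steps but subcritical for Cauchy steps. With the latter, unrestricted MCwM is therefore positive recurrent for every $N\ge1$ and satisfies \eqref{eq:bounds}.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:acc}}\label{app:prelim}

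Write the ratio in \eqref{eq:aN} as $rT$, where $r=e^{U(x)-U(z)}$ and $T=W'/W$. For $N\ge k$, the variable $W_N$ is the mean of the averages over all $k$-element subsamples. By convexity, $\E W_N^{-2}\le i^2$. Hence $\E T\le e^{\bar\Lambda}$ and $\E[1/T]\le e^{\bar\Lambda}$.

(i) We have $a_N\le r\,\E T$ and $1-a_N\le\Prob(rT<1)\le\E[1/T]/r$. The lower bound follows from $\min\{1,rT\}\ge a/(1+1/T)$ and Jensen's inequality.

(ii) We have $|\min\{1,rT\}-a|\le a|T-1|$. By the Cauchy--Schwarz inequality, $\E|T-1|\le e^{\bar\Lambda}(s(x)+s(z))/\sqrt N$.

(iii) Let $\bar a_N=\E\min\{W,rW'\}$. In the latent variable setting this is the mean acceptance probability of the stationary pseudo-marginal chain of \cite{AR09}. The symmetry is immediate in both settings, and $\bar a_N\le a$ by Jensen's inequality.

The function $g(w)=\E\min\{w,rW'\}$ is nondecreasing, and $g(w)/w$ is nonincreasing. We have $\bar a_N=\E g(W)$ and $a_N=\E[g(W)/W]$. Two applications of Chebyshev's association inequality give
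\[
\bar a_N\le a_N\le\bar a_N\,\E[1/W].
\]
Let $s$ and $i$ be evaluated at the state to which $W$ belongs. Then
\[
\E[1/W]-1=\E\frac{(W-1)^2}{W}\le\frac{2s^2}N+i\,\Prob(W<1/2)^{1/2}.
\]
From $\E e^{-uW_1}\le\exp(-u+u^2(1+s^2)/2)$ with $u=1/(2(1+s^2))$, we get
\[
\Prob(W<1/2)^{1/2}\le\exp\Bigl(-\frac N{16(1+s^2)}\Bigr)\le\frac{16(1+s^2)}N .
\]
Since $i\ge1$, it follows that $\E[1/W]-1\le18\,i(1+s^2)/N\le18e^{3\bar\Lambda}/N$.\qed

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\emph{Step 1: the exact chain.} We recall the argument of \cite{JH00}, which needs no moments of $\xi$. For $\theta\in\{1/2,1\}$, the ratio $MV^\theta(x)/V^\theta(x)$ is the expectation of a function of $U(x+\xi)-U(x)$. This function is bounded by $2$ and has limits $0$ at $-\infty$ and $1$ at $+\infty$. By \eqref{eq:geom}, the ratio tends to $1/2$ as $|x|\to\infty$. Thus $MV\le\frac34V+L$ for some $L$. By \cite[Theorem~16.0.1]{MT09} there is $\lambda<1$ such that
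\begin{equation}\label{eq:contract}
\norm{\nu M^n}_{V^\theta}\le C\lambda^n\norm{\nu}_{V^\theta}\qquad\text{whenever }\nu(\R^d)=0 .
\end{equation}

\emph{Step 2: one-step errors and recurrence.} Let $K=2^{p+3}$ and $\eta=1/(4K)$. By hypothesis $e^{3\Lambda}\le Ce^{\eta U}$. For $t\in[0,1]$ we have $a(x,z)e^{t\max\{U(x),U(z)\}}\le e^{tU(x)}$. So Lemma~\ref{lem:acc}(ii) gives
\begin{equation}\label{eq:onestep}
\norm{M_N(x,\cdot)-M(x,\cdot)}_{V^\theta}\le CN^{-1/2}e^{\eta U(x)}V(x)^\theta .
\end{equation}
The kernel with acceptance probability $\bar a_N$ leaves $\pi$ invariant. In the same way, Lemma~\ref{lem:acc}(iii) therefore gives
\begin{equation}\label{eq:defect}
\norm{\pi M_N-\pi}_V\le CN^{-1}\pi(e^{\eta U}V)\le C/N .
\end{equation}
By \eqref{eq:onestep}, $M_NH$ is locally bounded. By Lemma~\ref{lem:drift}, $M_NH\le H-c$ outside a ball. Foster's criterion \cite[Theorem~11.3.4]{MT09} shows that $M_N$ is positive Harris recurrent for all $N\ge k$. It remains to prove \eqref{eq:bounds}, and after enlarging $C$ we may assume that $N$ is large.

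\emph{Step 3: tails of $\pi_N$.} Let $R=(K\log N)^{1/p}$ and
\[
B=\{H\le R\}=\{V\le N^{K/2}\}.
\]
On $B$ we have $e^{\eta U}\le N^{1/4}$, so \eqref{eq:onestep} gives $M_NV\le\frac78V+L$ there. The bounded function $\hat V=\min\{V,N^{K/2}\}$ satisfies $M_N\hat V-\hat V\le L-V/8$ on $B$, and $M_N\hat V-\hat V\le0$ off $B$. Integration against $\pi_N$ yields
\begin{equation}\label{eq:inner}
\pi_N(V\one_B)\le8L .
\end{equation}
Now let $g=(H-R/2)_+$. For $x\notin B$ we have $g(z)-g(x)\le\max\{\Delta,-h/2\}$, so $M_Ng\le g-c$ off $B$ by Lemma~\ref{lem:drift}. Moreover,
\[
g/V\le Ce^{-(R/2)^p/4}=CN^{-2},
\]
so $M_Ng\le CN^{-2}V$ on $B$. Together,
\[
M_Ng\le g-c\one_{B^c}+CN^{-2}V\one_B .
\]
The comparison theorem \cite[Theorem~14.3.7]{MT09} and \eqref{eq:inner} give
\begin{equation}\label{eq:outer}
\pi_N(B^c)\le CN^{-2}.
\end{equation}

\emph{Step 4: an auxiliary kernel.} Let $P(x,\cdot)=M_N(x,\cdot)$ for $x\in B$ and $P(x,\cdot)=M(x,\cdot)$ otherwise. Then $PV\le\frac78V+L$ everywhere, so $m_0P^j(V)\le Cm_0(V)$ for all $j$. The chains with kernels $P$ and $M_N$ can be coupled until they leave $B$. Therefore
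\begin{equation}\label{eq:couple}
\norm{m_0M_N^n-m_0P^n}_\tv\le2\sum_{j<n}m_0P^j(B^c)\le Cm_0(V)/N,\qquad n\le N .
\end{equation}
By \eqref{eq:onestep}, $\norm{\nu(P-M)}_V\le CN^{-1/4}\norm{\nu}_V$ for every signed measure $\nu$. Choose $j$ such that the factor $C\lambda^j$ in \eqref{eq:contract} is at most $1/4$. For large $N$, the kernel $P^j$ then contracts the $V$-norm of measures of total mass zero by the factor $1/2$. So \eqref{eq:contract} with $\theta=1$ also holds for $P$, with new constants $C$ and $\lambda<1$ that do not depend on $N$.

\emph{Step 5: the bias.} By \eqref{eq:defect} and \eqref{eq:onestep},
\[
\norm{\pi P-\pi}_V\le\frac CN+C\int_{B^c}e^{-U/4}\,\dint x\le\frac CN .
\]
Since $\pi P^n-\pi=\sum_{j<n}(\pi P-\pi)P^j$, Step~4 gives $\norm{\pi P^n-\pi}_V\le C/N$ for all $n$. Let $m=\pi_N(\,\cdot\mid B)$. By \eqref{eq:inner} and \eqref{eq:outer}, $m(V)\le C$ and $\norm{\pi_N-m}_\tv\le CN^{-2}$. In the decomposition
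\[
\pi_N-\pi=(\pi_N-m)M_N^N+m(M_N^N-P^N)+(m-\pi)P^N+(\pi P^N-\pi),
\]
each of the four terms therefore has total variation norm at most $C/N$.

\emph{Step 6: the $n$-step distributions.} As in \cite[Section~3]{MRS20}, write
\[
m_0P^n-m_0M^n=\sum_{j<n}m_0P^j(P-M)M^{n-1-j}.
\]
Apply \eqref{eq:contract} and \eqref{eq:onestep} with $\theta=1/2$, and note that $e^{\eta U}V^{1/2}\le V$. The sum has total variation norm at most $Cm_0(V)/\sqrt N$. With \eqref{eq:couple}, this proves the second bound in \eqref{eq:bounds} for $n\le N$.

For $n>N$, monotonicity of the distance to stationarity gives
\begin{align*}
\norm{m_0M_N^n-\pi_N}_\tv&\le\norm{m_0M_N^N-\pi_N}_\tv\\
&\le\norm{m_0M_N^N-m_0M^N}_\tv+\norm{m_0M^N-\pi}_\tv+\norm{\pi-\pi_N}_\tv .
\end{align*}
The right side is at most $Cm_0(V)/\sqrt N$. So are $\norm{\pi_N-\pi}_\tv$ and $\norm{\pi-m_0M^n}_\tv$, and the triangle inequality finishes the proof.\qed

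\subsection{Proofs of Section~\ref{sec:transient}}\label{app:transient}

Here $N$ is fixed, and constants and $o(1)$ terms may depend on it. The weights do not.

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
(i) Let $B\subset B'$ be large closed balls. By Lemma~\ref{lem:acc}(i), the probability of leaving $B'$ in one step is bounded below on $B'$. So the chain leaves $B'$ almost surely. By optional stopping, it afterwards returns to $B$ with probability at most $\sup_{\R^d\setminus B'}f/\min_Bf$. Letting $B'$ grow shows that $B$ is visited only finitely often.

(ii) We may assume that $\alpha<2$. Let $f=F(H)^{-1/2}$. For $|\xi|\le c_*h$, Taylor's formula gives
\[
f(z)-f(x)\le-\tfrac12F(h)^{-3/2}\bigl(F(h+\Delta)-F(h)\bigr)+Ch^{-5/2}|\xi|^2 ,
\]
and $\E[|\xi|^2;|\xi|\le h]\le Ch^{2-\alpha}$. Longer steps contribute at most
\[
\sup_{|y|>c_*h}\varphi(y)\int_{\{H\le h\}}f(z)\,\dint z\le Ch^{-d-\alpha}h^{d-1/2}
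\]
to $M_Nf(x)-f(x)$. Hence
\[
M_Nf(x)-f(x)\le h^{-3/2}\bigl(-c\mu(h)+Ch^{1-\alpha}\bigr).
\]
This is negative for large $h$, both for $\alpha>1$ and for $\alpha=1$. Now apply (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $\alpha\ge1$]
Let $\kappa=\min\{q-p+1,3/4\}$. Then $\kappa>0$, and $\kappa>1/2$ if $\alpha=1$. Fix $\varepsilon\in(0,1/3)$, and if $\alpha=1$ take it so small that
\begin{equation}\label{eq:kappa}
\kappa>(1+3\varepsilon)(1-\kappa).
\end{equation}
Define $\omega$ by $\omega(u)=\min\{u/\varepsilon,1\}$ on $[0,1]$ and $\omega(u+1)=\omega(u)+1$. In the construction of Section~\ref{sec:transient} take
\[
\rho=H,\qquad t_j=j^{1/(1-\kappa)},\qquad \tau(t)=\omega(t^{1-\kappa}).
\]
Near $h$ the spacing of the $t_j$ is of order $h^\kappa$. Thus $|\log W^\circ(x)|=2|h^p-t^p_{J\pm1}|\le Ch^{p-1+\kappa}$, and \eqref{eq:envelope} holds.

Let $\psi$ be a Lipschitz, $1$-periodic function with values in $[0,1]$, equal to $1$ on $[0,\varepsilon]$, with $\int_0^1\psi\le2\varepsilon$. Put
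\[
F(t)=\int_0^t\bigl(1+\psi(u^{1-\kappa})\bigr)\,\dint u .
\]
If $\tau(h)$ is an integer, then $\beta(x)=1$. Otherwise $F'(h)=2$ and $\beta(x)\ge3/4$. In both cases
\begin{equation}\label{eq:corrector}
F'(h)\,(2\beta(x)-1)\ge1 .
\end{equation}
For large $j$, the mean of $\psi(u^{1-\kappa})$ over $[t_j,t_{j+1}]$ is at most $3\varepsilon$. An interval contains at most two incomplete such periods. Hence, for large $h$,
\begin{equation}\label{eq:average}
F(h)-F(h-u)\le(1+3\varepsilon)u+\min\{u,Ch^\kappa\},\qquad 0\le u\le h/2 .
\end{equation}
We verify \eqref{eq:outward} by splitting the expectation at $|\xi|=v:=h^\kappa/\log h$.

\emph{Steps with $|\xi|\le v$.} Between $h$ and $h+\Delta$, both $\tau$ and $F'$ vary by $O(1/\log h)$. If also $|\Delta|\ge h^{-(p-1)/2}$, then $|D|\ge h^{(p-1)/2}$ by \eqref{eq:geom}. So $E(x,z)=o(1)$ in Lemma~\ref{lem:ratchet}, uniformly over these steps. The remaining steps change $F$ by $o(1)$. Therefore, uniformly in $|\xi|\le v$,
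\[
a_N(x,z)\bigl(F(h+\Delta)-F(h)\bigr)\ge F'(h)\bigl(\beta(x)\Delta_+-(1-\beta(x))\Delta_-\bigr)-o(1)(1+|\xi|).
\]
By \eqref{eq:geom}, replacing $\Delta$ by $\ell\zeta$ on the right costs a further $o(1)|\xi|$. By the symmetry of $\zeta$ and \eqref{eq:corrector}, these steps contribute at least
\[
(\ell-o(1))\,\mu(v).
\]

\emph{Steps with $v<|\xi|\le c_*h$.} Here the integrand is at least $-(F(h)-F(h-\Delta_-))$. If $\alpha>1$, the contribution is at least $-C\,\E[|\xi|;|\xi|>v]=o(1)$, and \eqref{eq:outward} follows.

If $\alpha=1$, we use \eqref{eq:average} and $\Delta_-\le\ell\zeta_-+C|\xi|^2/h$. We have
\[
\E[|\xi|^2/h;\,|\xi|\le h]=O(1),\qquad \E[\min\{|\xi|,h^\kappa\};\,|\xi|>v]=O(\log\log h).
\]
So the contribution is at least $-(1+3\varepsilon)\ell\,(\mu(h)-\mu(v))-O(\log\log h)$. In total, the left side of \eqref{eq:outward} is at least
\[
c_1\ell\,\bigl(\kappa-(1+3\varepsilon)(1-\kappa)-o(1)\bigr)\log h .
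\]
By \eqref{eq:kappa}, inequality \eqref{eq:outward} holds again. Lemma~\ref{lem:escape}(ii), with $k=1$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $\alpha<1$]
Take
\[
\rho(x)=\gamma|x|,\qquad t_j=e^{j^2},\qquad \tau(t)=\sqrt{\log t},
\]
where $\gamma>0$ is large in the latent variable setting and small in the doubly-intractable setting. Since $t_{J+1}\le\rho\exp(4\sqrt{\log\rho}+4)$, we have $|\log W^\circ(x)|\le|x|^{p+o(1)}$. As $q>p$, \eqref{eq:envelope} holds.

Let $\theta=1-\alpha$ and $f(x)=\max\{1,|x|\}^{-\theta}$. Write $x=re$ with $|e|=1$ and $r\ge1$, and substitute $z=rv$. Then
\[
r^{\alpha+\theta}\bigl(M_Nf(x)-f(x)\bigr)\le\int a_N(x,rv)\,\bigl(|v|^{-\theta}-1\bigr)\,r^{d+\alpha}\varphi(r(v-e))\,\dint v .
\]
The integrand is bounded in modulus by $C\bigl||v|^{-\theta}-1\bigr|\,|v-e|^{-d-\alpha}$. This is integrable because $0<\alpha<1$ and $\theta<d$.

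For fixed $v$ with $|v|\notin\{0,1\}$, the error $E(x,rv)$ in Lemma~\ref{lem:ratchet} depends only on $r$ and $|v|$, and tends to zero as $r\to\infty$. So in the limit, $a_N(x,rv)$ is at least $3/4$ for $|v|>1$ and at most $1/4$ for $|v|<1$. By dominated convergence and rotation invariance, the limit superior of the integral, uniformly in $e$, is at most $c_0(\frac14I_{\rm in}-\frac34I_{\rm out})$, where
\[
I_{\rm in}=\int_{|v|<1}\frac{|v|^{-\theta}-1}{|v-e|^{d+\alpha}}\,\dint v,\qquad
I_{\rm out}=\int_{|v|>1}\frac{1-|v|^{-\theta}}{|v-e|^{d+\alpha}}\,\dint v>0 .
\]
We compare them by inversion in the unit sphere, as in the theory of Riesz potentials. The map $v\mapsto v/|v|^2$ has Jacobian $|v|^{-2d}$, and $\bigl|v/|v|^2-e\bigr|=|v-e|/|v|$. Therefore
\[
I_{\rm in}=\int_{|v|>1}\frac{1-|v|^{-\theta}}{|v-e|^{d+\alpha}}\,|v|^{\theta+\alpha-d}\,\dint v\le I_{\rm out},
\]
since $\theta+\alpha=1\le d$. Hence $M_Nf\le f$ outside a ball, and Lemma~\ref{lem:escape}(i) applies with $k=1$.
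\end{proof}

\end{document}
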